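\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tw}{\tilde{\omega}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\ws}{\omega_\star}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dz}[1]{\left\lVert#1\right\rVert_{\mathbb{Z}}}
\newcommand{\dinf}{\lVert\Delta\rVert_\infty}
\newcommand{\avg}[1]{\langle#1\rangle_T}

\title{Global Stability of the Closest Harmonic Spectrum\\ for Almost Harmonic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the optimal transport definition of pitch proposed by Elvander and Jakobsson, for signals with one spectral line near each of the first $K\geq2$ multiples of a nominal pitch. The definition calls for the global minimum of a non-convex cost. The known stability result, valid for deviations below $1/(2K+3)$ times the nominal pitch, only locates a local minimum. We show that this minimum is the unique global one, for all positive amplitudes, when the deviations are below $(K-1)/(4K^2-2K-1)$ times the nominal pitch, and that this constant is best possible for every $K$. The result follows from a necessary and sufficient condition on the frequency ratios. If the line powers differ by at most a factor $R$, we show that the largest deviation under which every line is guaranteed to be matched with its own harmonic is, in units of the nominal pitch, of exact order $1/K+R^{-1/3}$. As $K$ and $R$ grow, it is asymptotic to $(48R)^{-1/3}$ if $R/K^3\to0$, and to $1/(4K)$ if $R/K^3\to\infty$.
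\end{abstract}

\section{Introduction}
Sums of sinusoids with harmonically related frequencies are a standard model for voiced speech and musical tones, and their fundamental frequency, or pitch, is the subject of a large estimation literature \cite{CJ}. Physical sources such as stiff strings follow this model only approximately \cite{FR}. Their waveforms need not have a period, and the pitch has to be defined before it can be estimated.

A natural approach is to fit a harmonic template to the spectral lines. Fitting the pitch jointly with unknown harmonic numbers goes back at least to Goldstein's theory of pitch perception \cite{Goldstein} and its implementation in \cite{DWS}, and a similar problem appears in period estimation from incomplete timing data \cite{Clarkson}. Optimal mass transport (OMT) onto harmonic templates was used for music transcription in \cite{Flamary}. Elvander and Jakobsson \cite{EJ} defined the pitch of an inharmonic signal as that of the closest harmonic spectrum (CHS) in the OMT sense. Such transport costs have since served as regularizers for single-pitch \cite{E23} and multi-pitch \cite{BE} estimation. The latter work also normalizes the cost, and determines when a single line then favors a given pitch over its sub-octave.

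The justification of the CHS rests on a stability result, \cite[Prop.~5]{EJ}. If each of $K$ lines deviates from its harmonic by less than $1/(2K+3)$ times the nominal pitch, then the transport cost has a local minimum, known in closed form, near that pitch. However, the CHS is defined by the global minimum. In \cite{EJ}, the two are expected to agree for moderate amplitudes, and a footnote asserts that extreme amplitudes can always separate them. The variance analysis in \cite[Prop.~6]{EJ} also uses the closed form. To the best of our knowledge, it has not been determined when the local minimum is global. This is the question addressed herein, in the setting of \cite[Prop.~5]{EJ}, where none of the first $K$ harmonics is missing.

Firstly, we characterize the frequencies for which the natural matching of lines to harmonics is globally optimal for all amplitudes. This yields the exact amplitude-free tolerance, which is slightly below $1/(4K)$. Replacing $2K+3$ by $4K+3$ thus turns the local result into a global one, however extreme the amplitudes. The original hypothesis is insufficient for this purpose for every $K\geq2$.

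Secondly, we consider line powers within a factor $R$ of each other. We determine the tolerance up to an absolute constant for all $K$ and $R$, and with its sharp asymptotic constant when $1\ll R\ll K^3$ and when $R\gg K^3\gg1$. For bounded $R$, the tolerance does not vanish as $K$ grows. The global statement then holds on a range that exceeds that of the earlier local statement by a factor of order $K$.

Lastly, we show that, within our explicit tolerances, the variance formula of \cite{EJ} describes the limit law of the estimator that minimizes the transport cost globally. The proofs use classical tools, namely Helly's theorem for intervals, Farey fractions and Dirichlet's approximation theorem \cite{HW}, Pick's theorem \cite{BR}, and a block summation in the manner of Koksma's inequality \cite{KN}.

\section{Almost harmonic spectra}
Consider the signal
\begin{align}\label{eq:model}
x_t=\sum_{k=1}^K\tr_ke^{i\tilde\phi_k+i\tw_kt},\qquad \tw_k=k\tw_0+\Delta_k,
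\end{align}
where $K\geq2$, all $\tr_k>0$, and $0<\tw_1<\dots<\tw_K$. Here, $\tw_0>0$ is a nominal pitch, and we write $\dinf=\max_k|\Delta_k|$. Up to a factor $2\pi$, which we omit, the spectrum has the mass $w_k=\tr_k^2$ at $\tw_k$. We call $\max_kw_k/\min_kw_k$ its \emph{dynamic range}.

Moving line $k$ to harmonic $\ell_k$ of a candidate pitch $\omega$, for every $k$, has the cost
\begin{align*}
C(\omega,\bl)=\sum_{k=1}^Kw_k(\ell_k\omega-\tw_k)^2,\qquad \bl\in\{1,\dots,L\}^K.
\end{align*}
We refer to $\bl$ as a \emph{labeling}. Different lines may have the same label.

\begin{definition}[Closest harmonic spectrum \cite{EJ}]\label{def:chs}
Let $g=\min\{\tw_1,\tw_2-\tw_1,\dots,\tw_K-\tw_{K-1}\}$ and $L=\lceil\tw_K/g\rceil$. A CHS is obtained by moving each mass $w_k$ to $\ell_k\omega$, where $(\omega,\bl)$ minimizes $C$. Its pitch $\omega$ is thus a global minimizer of $q_L(\omega)=\min_{\bl}C(\omega,\bl)$.
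\end{definition}

We let $\omega$ range over $\mathbb R$. For each labeling, $C$ is a strictly convex quadratic with its minimum in $(0,\tw_K]$, so minimizers exist and are positive. Unless otherwise stated, $L$ is as in Def.~\ref{def:chs}. As $\tw_K$ is the sum of the $K$ numbers defining $g$, we have $L\geq K$, with equality only for a perfectly harmonic spectrum. If $\dinf\leq\eps\tw_0$ with $\eps<1/2$, then $g\geq(1-2\eps)\tw_0$, and
\begin{align}\label{eq:L}
K\leq L\leq\left\lceil\frac{K+\eps}{1-2\eps}\right\rceil.
\end{align}

The \emph{natural} labeling is $\ell_k=k$. Its cost, and the minimizer of this cost, are
\begin{align}\label{eq:closed}
Q(\omega)=\sum_{k=1}^Kw_k(k\omega-\tw_k)^2,\qquad
\ws=\frac{\sum_kkw_k\tw_k}{\sum_kk^2w_k}=\tw_0+\frac{\sum_kkw_k\Delta_k}{\sum_kk^2w_k},
\end{align}
the latter being the weighted least squares fit of \cite{LSL}. It is shown in \cite[Prop.~5]{EJ} and its proof that, if
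\begin{align}\label{eq:old}
\dinf<\frac{\tw_0}{2K+3},
\end{align}
then $q_L=Q$ on the interval $|\omega-\tw_0|\leq\dinf$, which contains $\ws$. We study the following global property.

\begin{definition}[Regularity and tolerance]
A spectrum is \emph{regular} if $\ws$, together with the natural labeling, is the only minimizer of $C$. For $1\leq R\leq\infty$, the \emph{tolerance} $\tau(K,R)$ is the supremum of all $\eps\in[0,1/2)$ such that every spectrum with $K$ lines, dynamic range at most $R$, and $\dinf\leq\eps\tw_0$ is regular.
\end{definition}

For a regular spectrum, the CHS is unique and has the power $w_k$ at harmonic $k$. Its pitch is $\ws$, which by \eqref{eq:closed} satisfies
\begin{align*}
|\ws-\tw_0|\leq\frac{\sum_kkw_k}{\sum_kk^2w_k}\dinf .
\end{align*}
That is, the bound given in \cite{EJ} for the local minimum then holds for the CHS pitch itself.

\section{Global optimality for arbitrary amplitudes}
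Let $\mathcal F_L=\{a/b: a,b\in\{1,\dots,L\}\}$ be the set of frequency ratios occurring in a template with $L$ harmonics. Although there are $L^K$ labelings, optimality for all amplitudes is decided by pairs of lines.

\begin{proposition}[Ratio criterion]\label{prop:ratio}
Fix the frequencies $\tw_1,\dots,\tw_K$, and let $L\geq K$ be any integer.
\begin{enumerate}
\item[(i)] The equality $\min C=Q(\ws)$ holds for all positive amplitudes if and only if, for all $j\neq k$, the fraction $j/k$ is an element of $\mathcal F_L$ nearest to $\tw_j/\tw_k$.
\item[(ii)] If $j/k$ is the only nearest element for all $j\neq k$, and $L<2K$, then the spectrum is regular for all positive amplitudes.
\end{enumerate}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
Under the condition in (i), the proof provides, for any $(\omega,\bl)$, a naturally labeled template that moves no line farther than $(\omega,\bl)$ does. The natural labeling therefore remains optimal if the squared distance is replaced by any continuous increasing function of the distance.
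\end{remark}

Finding the smallest perturbation that violates the criterion gives the tolerance exactly.

\begin{proposition}[Amplitude-free tolerance]\label{prop:exact}
For every $K\geq2$,
\begin{align*}
\tau(K,\infty)=\tau_K\triangleq\left(4K+2+\frac1{K-1}\right)^{-1}=\frac{K-1}{4K^2-2K-1}.
\end{align*}
Specifically, every spectrum with $\dinf<\tau_K\tw_0$ is regular. For every $\eps\in(\tau_K,1/2)$, there is a spectrum with $\dinf=\eps\tw_0$ and $\min C<Q(\ws)$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

Note that $1/(4K+3)\leq\tau_K<1/(2K+3)$. Thus, amplitudes that displace the global minimum, as anticipated in \cite{EJ}, do exist for some frequencies satisfying \eqref{eq:old}, but they do not exist when $\dinf<\tau_K\tw_0$. In the extremal case, the two highest lines move towards each other and are mistaken for harmonics $K$ and $K+1$ of a lower pitch.

\section{Bounded dynamic range}
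For large $K$, the extremal case above relies on two lines dominating all the others. When the dynamic range is limited, much larger deviations may be allowed.

\begin{proposition}[Order of the tolerance]\label{prop:order}
For all $K\geq2$ and $1\leq R<\infty$,
\begin{align*}
\max\left\{\tau_K,\ \frac{1}{20R^{1/3}}\right\}\leq\tau(K,R)\leq\frac{1}{R^{1/3}}+\frac2K .
\end{align*}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

As $2/K\leq11\tau_K$, the two bounds differ by at most a factor $31$. The cube root may be understood informally as follows, taking $\tw_0=1$ and $\dinf=\eps$. An incorrect template misses a fixed proportion of the lines by a distance of order one, at a cost of order $K$. It passes within a distance of order $\eps$ of about $\eps K$ lines, and gains at most $R\eps^2$ on each of them. The two effects balance when $R\eps^3$ is of order one. The next result identifies the constant on both sides of the transition at $R\approx K^3$.

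\begin{proposition}[Asymptotic tolerance]\label{prop:sharp}
Let $K\to\infty$ and $R=R_K\to\infty$.
\begin{enumerate}
\item[(i)] If $R/K^3\to0$, then $\tau(K,R)=(1+o(1))\,(48R)^{-1/3}$.
\item[(ii)] If $R/K^3\to\infty$, then $\tau(K,R)=(1+o(1))/(4K)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

The constant $48$ is attained by a slightly sharp template that drifts by one full harmonic across the spectrum, with the strong lines placed at both ends of the spectrum.

\section{Implications for estimation}
Suppose that $N$ samples of \eqref{eq:model} are observed in circularly symmetric white Gaussian noise of variance $\tilde\sigma^2$, with $K$ fixed and known. Let $(\hat r_k,\hat\omega_k)$, for $k=1,\dots,K$, be estimates such that, as $N\to\infty$,
\begin{align}\label{eq:clt}
\sqrt N(\hat r_k-\tr_k)\to\mathcal N(0,\tilde\sigma^2/2),\qquad
N^{3/2}(\hat\omega_k-\tw_k)\to\mathcal N(0,6\tilde\sigma^2/w_k)
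\end{align}
jointly in distribution, with the $2K$ limits being independent. This is the standard limit law of the unstructured maximum likelihood estimates, ordered by frequency (see \cite{RZ,SJL}). Let $\hat\omega_0$ be a CHS pitch of the estimated spectrum, with $L$ also computed from the estimates.

\begin{proposition}[Global CHS estimate]\label{prop:est}
Assume \eqref{eq:clt} and that $\dinf<\tw_0\max\{\tau_K,R^{-1/3}/20\}$, where $R$ is the dynamic range. Then the CHS pitch is $\ws$, and, with probability tending to one, $\hat\omega_0$ is given by \eqref{eq:closed} evaluated at the estimates. Furthermore, $(\hat\omega_0-\ws)/\sqrt{V_N}\to\mathcal N(0,1)$ in distribution, where, with $S=\sum_kk^2w_k$,
\begin{align*}
V_N=\frac{6\tilde\sigma^2}{N(N^2-1)S}+\frac{2\tilde\sigma^2}{NS^2}\sum_{k=1}^Kk^2w_k(\tw_k-k\ws)^2 .
\end{align*}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

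\begin{remark}
The expression $V_N$ is that of \cite[Prop.~6]{EJ}, where it is derived by expanding \eqref{eq:closed}. The contribution here is that \eqref{eq:closed} is shown to give the global minimizer, both for the true and for the estimated spectrum.
\end{remark}

\section{Numerical examples}
The following examples can be verified by hand.

\subsection{A local minimum that is not global}
Let $K=2$, $w_1=w_2=1$, and $(\tw_1,\tw_2)=(9/8,15/8)\,\tw_0$. Then $\dinf=\tw_0/8$, so that \eqref{eq:old} holds, and $L=3$. The local minimum $\ws=0.975\,\tw_0$ has the cost $9\tw_0^2/320$. The labeling $(2,3)$ has the lower cost $9\tw_0^2/832$ at $\omega=63\tw_0/104\approx0.606\,\tw_0$. For $K=2$, condition \eqref{eq:old} is thus insufficient even with equal amplitudes.

\subsection{Stiff strings}
The simulations in \cite{EJ} use $K=5$ and $\tw_k=ks_k$, where $s_k=\tw_0\sqrt{1+k^2\beta}$ and $0\leq\beta\leq2\times10^{-3}$. Here, $g=\tw_1$ and $L\leq6$. By \eqref{eq:mid} in the appendix, Prop.~\ref{prop:ratio}(ii) applies if $s_j/s_k>1-1/(12j)$ for all $j\neq k$. This is trivial for $j>k$. For $j<k$, we have $s_j/s_k\geq1-(25-j^2)\beta/2$ and $j(25-j^2)\leq48$, so $\beta<1/288$ suffices. All of these spectra are therefore regular, whatever the amplitudes.

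\subsection{Many harmonics}
For $K=100$, condition \eqref{eq:old} provides a local minimum for $\dinf<\tw_0/203$. Prop.~\ref{prop:order} provides a unique global minimum for $\dinf<\tw_0/20$ if the amplitudes are equal, and for $\dinf<\tw_0/200$ if the dynamic range is at most 30~dB.

\section{Discussion}
Below the tolerance, the CHS pitch is unique and is computed by a weighted average, with no search over pitches or labelings. For given frequencies, Prop.~\ref{prop:ratio} certifies this without reference to the amplitudes. Props.~\ref{prop:order} and \ref{prop:sharp} show that the number of lines is the limiting factor only when the dynamic range is at least of order $K^3$.

The tolerance is a worst-case quantity, and a particular spectrum may be regular well beyond it. For fixed finite $R$, and for $R$ comparable to $K^3$, we have determined it only up to a constant factor. Spectra with missing harmonics or several pitches, as well as the normalized cost of \cite{BE}, are not covered.

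\appendix
As regularity is invariant to scaling of the frequencies and of the powers, we take $\tw_0=1$ in the proofs of Props.~\ref{prop:exact}--\ref{prop:sharp}, and $1\leq w_k\leq R$ when $R$ is finite. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, and let $\dz{x}$ be the distance from $x$ to the nearest integer. We will use the elementary identity
\begin{align}\label{eq:two}
\min_\omega\left[w_j(a\omega-\tw_j)^2+w_k(b\omega-\tw_k)^2\right]=\frac{w_jw_k(b\tw_j-a\tw_k)^2}{w_ja^2+w_kb^2}.
\end{align}

\subsection{Proof of Proposition~\ref{prop:ratio}}
\emph{Necessity in (i).} Suppose that $a/b\in\mathcal F_L$ is strictly closer to $\tw_j/\tw_k$ than $j/k$ is. Let $w_k=1$ and $w_j=t$, let all other powers be $t^2$, and let $t\to0$. By \eqref{eq:two},
\begin{align*}
Q(\ws)\geq t\,\tw_k^2\left(\tw_j/\tw_k-j/k\right)^2-\mathcal O(t^2).
\end{align*}
The pitch $\tw_k/b$, with $\ell_k=b$, $\ell_j=a$, and any other labels, has the cost $t\,\tw_k^2(\tw_j/\tw_k-a/b)^2+\mathcal O(t^2)$. This is smaller than $Q(\ws)$ for small $t$.

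\emph{Sufficiency in (i).} Take any $(\omega,\bl)$, and let $e_k=|\ell_k\omega-\tw_k|$ and $s_k=\tw_k/k$. Consider two distinct indices, named so that $\ell_j/j\leq\ell_k/k$. Then,
\begin{align*}
\frac{\ell_k}{k}(ke_j+je_k)\geq\ell_ke_j+\ell_je_k\geq|\ell_k\tw_j-\ell_j\tw_k|
=\ell_k\tw_k\left|\frac{\tw_j}{\tw_k}-\frac{\ell_j}{\ell_k}\right|
\geq\ell_k\tw_k\left|\frac{\tw_j}{\tw_k}-\frac jk\right|=j\ell_k|s_j-s_k|.
\end{align*}
Dividing by $j\ell_k$ yields
\begin{align}\label{eq:pair}
\frac{e_j}j+\frac{e_k}k\geq|s_j-s_k|.
\end{align}
Thus, the intervals $[s_k-e_k/k,\,s_k+e_k/k]$ intersect pairwise, and so have a common point $\omega'$, for instance the largest left endpoint. It satisfies $|k\omega'-\tw_k|\leq e_k$ for all $k$, and hence $Q(\ws)\leq Q(\omega')\leq C(\omega,\bl)$.

\emph{Proof of (ii).} Now \eqref{eq:pair} is strict unless $\ell_j/j=\ell_k/k$. If $(\omega,\bl)$ is a minimizer, then $Q(\ws)=Q(\omega')=C(\omega,\bl)$, so that $\omega'=\ws$ and $e_k/k=|s_k-\ws|$ for all $k$. Whenever $s_j\leq\ws\leq s_k$, there is then equality in \eqref{eq:pair}, and so $\ell_j/j=\ell_k/k$. The sets $\{j:s_j\leq\ws\}$ and $\{k:s_k\geq\ws\}$ cover all indices, and both are non-empty as $\ws$ is a weighted mean of the $s_k$. Hence, $\ell_k=k\ell_1$ for all $k$, and $K\ell_1\leq L<2K$ gives $\ell_1=1$. The labeling is thus natural, and $\omega=\ws$. \hfill$\square$

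\subsection{Proof of Proposition~\ref{prop:exact}}
The fraction $j/k$ is the only nearest element for all $j\neq k$ provided that
\begin{align}\label{eq:mid}
\frac{\tw_j}{\tw_k}>\frac12\left(\frac jk+\frac ab\right)=\frac jk\left(1-\frac{n}{2jb}\right)
\end{align}
for all $j\neq k$ and all $a,b\in\{1,\dots,L\}$ with $n\triangleq jb-ka\geq1$. Indeed, \eqref{eq:mid} directly rules out the fractions below $j/k$. If $a/b>j/k$, then \eqref{eq:mid} applied to $k/j$ and $b/a$ shows that $\tw_j/\tw_k$ is below the harmonic mean of $j/k$ and $a/b$, and thereby below their midpoint.

Over $\dinf\leq\eps$, the smallest value of $\tw_j/\tw_k$ is $(j-\eps)/(k+\eps)$. For this value and $\eps>0$, \eqref{eq:mid} reads $kn>\eps\,(2k(a+b)+n)$, or
\begin{align}\label{eq:M}
\frac1\eps>\frac{2(a+b)}n+\frac1k .
\end{align}
Let $0<\eps<\tau_K$. As $\eps<1/(2K+3)$, \eqref{eq:L} gives $L\leq K+1<2K$. We maximize the right-hand side of \eqref{eq:M} over $a,b\leq K+1$.

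If $a=b$, then $n\geq a$ and the value is at most $5$. If $a\neq b$, and either $n\geq2$ or $a+b\leq2K$, the value is at most $4K+1$. There remains the case $n=1$ with $\{a,b\}=\{K,K+1\}$. For $(a,b)=(K,K+1)$, reducing $n=1$ modulo $K$ gives $j=1$ and then $k=1$, which is excluded. For $(a,b)=(K+1,K)$, it gives $k=K-1$ and $j=K$, with the value $4K+2+1/(K-1)=1/\tau_K$. Thus, \eqref{eq:M} always holds, and regularity follows from Prop.~\ref{prop:ratio}(ii).

For $\eps\in(\tau_K,1/2)$, let
\begin{align}\label{eq:ext}
\Delta_{K-1}=\eps,\qquad\Delta_K=-\eps,\qquad\Delta_k=0\ \text{ otherwise}.
\end{align}
This spectrum is not harmonic, so $L\geq K+1$. For $(j,k,a,b)=(K,K-1,K+1,K)$, the inequality \eqref{eq:M} is strictly reversed. Hence, $\tw_K/\tw_{K-1}$ is strictly closer to $(K+1)/K$ than to $K/(K-1)$, and Prop.~\ref{prop:ratio}(i) provides the required amplitudes. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:order}}
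\emph{Lower bound.} By Prop.~\ref{prop:exact}, $\tau(K,R)\geq\tau_K$. Let $\eps=R^{-1/3}/20$. We may assume that $\eps\geq\tau_K$, so that $20\leq1/\eps\leq4K+3$ and $K\geq5$. Then \eqref{eq:L} gives $L\leq(1.01/0.9+0.2)K<1.33K$.

Suppose that a spectrum with $\dinf\leq\eps$ is not regular. We use Lemma~\ref{lem:irr} below, with its notation. As
\begin{align*}
\eps^2KR=\frac{K}{8000\,\eps}\leq\frac{4.6K^2}{8000}<(0.03K)^2,
\end{align*}
\eqref{eq:a} gives $L/\theta\geq0.96K$. Hence, $\theta<1.4$ and $d\leq0.07R^{-1/3}$.

We first bound the left-hand side of \eqref{eq:b}. Let $z=\dz\theta$ and $y=(2K+1)z$. By \eqref{eq:d} with $p=1$, we have $Kz\geq0.43$, so that $y\geq0.86$. Considering $[0.86,1]$, $[1,2]$, and $[2,\infty)$ separately shows that $\sin(\pi y)/(2y)\leq0.26$. As $\pi u_k\geq|\sin\pi kz|$ and $\sin\pi z\geq2z$,
\begin{align*}
\pi^2\sum_ku_k^2\geq\sum_k\sin^2\pi kz=\frac14\left(2K+1-\frac{\sin\pi y}{\sin\pi z}\right)\geq\frac{0.74\,(2K+1)}4\geq0.37K.
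\end{align*}
Thus, $\rho\triangleq(\sum_ku_k^2/K)^{1/2}\geq0.19$, and by the Cauchy--Schwarz inequality,
\begin{align}\label{eq:loss}
\sum_ku_k(u_k-2d)\geq K\rho(\rho-2d)\geq0.0095K.
\end{align}

Next, we show that $B=\{k\in\{1,\dots,K\}:u_k<2d\}$ has at most $16dK$ elements. Let $n_k$ be the integer nearest to $k\theta$, for $k\in B$. The origin and the points $(k,n_k)$ lie in the parallelogram $\{(t,s):0\leq t\leq K,\ |s-t\theta|\leq2d\}$, of area $4dK$.

If these points are not collinear, their convex hull is a lattice polygon of area $A\in[1/2,4dK]$. By Pick's theorem, $A+1$ is the number of interior lattice points plus half the number of boundary lattice points. Hence, $|B|+1\leq2A+2$, and $|B|\leq4A\leq16dK$.

If they are collinear and $|B|>16dK$, then the points $(k,n_k)$ are distinct positive integer multiples of one integer vector $(p,q)$ with $p\geq1$. The largest multiplier $m$ satisfies $m>16dK$, $mp\leq K$, and $m|p\theta-q|<2d$. This gives $K|p\theta-q|+pd<1/8+1/16$, contradicting \eqref{eq:d}.

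Finally, $h_d\leq d^2$, and $h_d(u_k)=0$ for $k\notin B$. The right-hand side of \eqref{eq:b} is therefore at most $16Rd^3K<0.0055K$, which contradicts \eqref{eq:loss}.

\emph{Upper bound.} As $\tau(K,R)\leq1/2$, it suffices to find a spectrum that is not regular for any $\eps$ with $R^{-1/3}+2/K<\eps<1/2$. Let $m=\lceil KR^{-1/3}\rceil$, so that $m<K\eps-1<K$. Set $(w_k,\Delta_k)=(R,\eps)$ for $k\leq m$, and $(w_k,\Delta_k)=(1,0)$ for $k>m$. As $n^{-3}\sum_{k\leq n}k^2$ decreases with $n$ and $K^3\leq Rm^3$, we have $\sum_{k\leq K}k^2\leq R\sum_{k\leq m}k^2$. By \eqref{eq:closed},
\begin{align*}
\ws-1\geq\frac{R\eps\sum_{k\leq m}k}{2R\sum_{k\leq m}k^2}=\frac{3\eps}{4m+2}>\frac3{4K}\geq\frac1{2K-1}.
\end{align*}
Thus, $\tw_K=K<(K-\frac12)\ws$, and changing the last label to $K-1$ lowers the cost. \hfill$\square$

\begin{lemma}\label{lem:irr}
Let $\dinf\leq\eps$, $1\leq w_k\leq R$, and $K\leq L<2K$. If the spectrum is not regular, then $C$ has a minimizer $(\omega,\bl)$ whose labeling is not natural. Define
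\begin{align*}
\theta=1/\omega,\qquad d=\eps\max\{1,\theta\},\qquad u_k=\dz{k\theta},\qquad h_d(x)=\big(|x|(2d-|x|)\big)_+ .
\end{align*}
Then,
\begin{align}
L/\theta&\geq K-\eps-\eps\sqrt{KR},\label{eq:a}\\
\sum_ku_k(u_k-2d)&\leq R\sum_kh_d(u_k)\qquad\text{if }d\leq1/2.\label{eq:b}
\end{align}
Furthermore, for any integers $p\geq1$ and $q$, let $\xi=p\theta-q$, $j_k=p\ell_k-kq$, $\eta_k=k\xi+p\theta\Delta_k$, and $a_k=j_k(j_k-2\eta_k)$. Then,
\begin{align}
\sum_ka_k&\leq R\sum_k(a_k)_-,\label{eq:c}\\
K|\xi|+pd&\geq1/2.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
The first claim holds as $\ws$ is the only minimizer of $Q$. The bound \eqref{eq:a} follows from $\ell_K\leq L$ and $(\ell_K\omega-\tw_K)^2\leq C(\omega,\bl)\leq Q(1)\leq KR\eps^2$.

Let $t_k=|\ell_k-k\theta|$. Either $t_k=u_k$, or $t_k\geq1-u_k\geq u_k$. For $d\leq1/2$, both cases give $(t_k-u_k)(t_k+u_k-2d)\geq0$. As $|\theta\Delta_k|\leq d$,
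\begin{align*}
0\geq\theta^2\big(C(\omega,\bl)-Q(1)\big)\geq\sum_kw_kt_k(t_k-2d)\geq\sum_kw_ku_k(u_k-2d).
\end{align*}
Since $w_kx\geq x-Rx_-$ for every real $x$, this yields \eqref{eq:b}.

Next, $p\theta\tw_k=kq+\eta_k$, so that
\begin{align*}
0\geq(p\theta)^2\big(C(\omega,\bl)-Q(q\omega/p)\big)=\sum_kw_k\big((j_k-\eta_k)^2-\eta_k^2\big)=\sum_kw_ka_k,
\end{align*}
which yields \eqref{eq:c} in the same way. If \eqref{eq:d} fails, then $|\eta_k|<1/2$, so that $a_k>0$ unless the integer $j_k$ is zero. Hence, all $j_k$ vanish, and $\ell_k=k\ell_1$. As $L<2K$, the labeling is then natural, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
For a continuous function $F$, let $\avg F=T^{-1}\int_0^TF(s)\,ds$, interpreted as $F(0)$ if $T=0$. Note that an even function with period one has the same integral over every interval $[n/2,(n+1)/2]$, $n\in\mathbb Z$.

\emph{Lower bound in (i).} Fix $c>0$ and let $\eps=cR^{-1/3}$, so that $\eps\to0$ and $K\eps\to\infty$. Suppose that, for infinitely many $K$, some spectrum with $\dinf\leq\eps$ and dynamic range at most $R$ is not regular. It suffices to show that $48c^3\geq1$.

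By \eqref{eq:L}, $L/K\to1$, so Lemma~\ref{lem:irr} applies. As $\eps^2R/K=c^2R^{1/3}/K\to0$, \eqref{eq:a} gives $\theta\leq1+o(1)$. Consequently,
\begin{align*}
d\to0,\qquad Kd\to\infty,\qquad Rd^3\to c^3.
\end{align*}
By Dirichlet's theorem, for any $P\geq1$ there are coprime integers $p,q$ with $1\leq p\leq P$ and $|p\theta-q|\leq1/P$. We take $P=\sqrt{K/d}$, and let $\xi=p\theta-q$, $T=K|\xi|$, and $D=pd$. Then $p|\xi|\leq1$, $T\leq\sqrt{Kd}=o(Kd)$, and $p=o(K)$. Define
\begin{align}\label{eq:GH}
G(s)=\frac1p\sum_{j=0}^{p-1}\dz{\frac{j+s}p}^2,\qquad H(s)=\sum_{j\in\mathbb Z}h_D(j+s).
\end{align}
Both functions are even with period one, and
\begin{align}\label{eq:half}
\int_0^{1/2}G=\frac1{24},\qquad\int_0^{1/2}H=\int_0^{2D}h_D=\frac43D^3.
\end{align}

We apply Lemma~\ref{lem:sum} below to two functions. The first is $f(x)=\dz x^2$, for which $V=1/2$, $\int_0^1f=1/12$, and $F=pG$. The second is $f(x)=h_d(\dz x)$, for which, once $d\leq1/4$, we have $V=4d^2$, $\int_0^1f=8d^3/3$, and $F=H/p^2$. This gives $|G-1/12|\leq1/(2p)$, as well as
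\begin{align}\label{eq:means}
\frac1K\sum_ku_k^2=\avg G+o(1),\qquad\frac1{Kd^3}\sum_kh_d(u_k)=\frac{\avg H}{D^3}+o(1).
\end{align}
As $2d\sum_ku_k\leq dK=o(K)$, \eqref{eq:b} becomes
\begin{align}\label{eq:key}
\avg G\leq Rd^3\,\frac{\avg H}{D^3}+o(1).
\end{align}
After passing to a subsequence, one of the following three cases holds throughout.

\emph{Case 1: $p$ is constant.} Then $D\to0$, and $T\geq1/2-D$ by \eqref{eq:d}. Let $n=\lfloor2T+4D\rfloor\geq1$, so that $n/2-2D\leq T<(n+1)/2-2D$. By \eqref{eq:half} and $0\leq G\leq1/4$,
\begin{align*}
\int_0^TG\geq\frac n{24}-\frac D2.
\end{align*}
If $n\geq2$, then $\int_0^TH\leq\frac43(n+1)D^3\leq2nD^3$. If $n=1$, then $T<1-2D$, and as $H$ vanishes on $[2D,1-2D]$, we again have $\int_0^TH\leq\frac43D^3\leq2nD^3$. Multiplying \eqref{eq:key} by $T/n\leq1$ and taking the limit gives $1/24\leq2c^3$.

\emph{Case 2: $p\to\infty$, and $D\geq1/2$ or $T\geq1/3$.} Here, $\avg G\to1/12$, while $\avg H\leq4D^3$ by Lemma~\ref{lem:H} below. Hence, \eqref{eq:key} gives $1/12\leq4c^3$.

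\emph{Case 3: $p\to\infty$, $D<1/2$, and $T<1/3$.} In this case, we use \eqref{eq:c}. We have $|\eta_k-k\xi|\leq D<1/2$ and $|\eta_k|<1$. Therefore, $a_k<0$ is possible only if $\xi\neq0$ and $j_k=\operatorname{sgn}\xi$, and then
\begin{align*}
-a_k\leq\varphi(k),\qquad\varphi(t)\triangleq2\left(t|\xi|+D-\tfrac12\right)_+ .
\end{align*}
As $j_k\equiv-kq\pmod p$, such indices belong to a single residue class modulo $p$. Let $\gamma=(T+D-\frac12)_+$. From $(1-2D)(\frac12-T)\geq0$, we get $\gamma\leq2DT$. Also, $\gamma\leq(D-\frac16)_+\leq2D^2$. As $\varphi$ is non-decreasing, for $\xi\neq0$,
\begin{align*}
\sum_k(a_k)_-\leq\frac1p\int_0^K\varphi+\varphi(K)=\frac{K\gamma^2}{pT}+2\gamma\leq4p^2(Kd^3+d^2).
\end{align*}
The resulting bound holds trivially for $\xi=0$.

On the other hand, $a_k\geq\psi(|j_k|+1)$, where $\psi(t)=t^2-4t+3$. Furthermore, $pu_k\leq|j_k-k\xi|\leq|j_k|+1$ and $pu_k\leq p/2$. If $pu_k\geq2$, then $a_k\geq\psi(pu_k)\geq p^2u_k^2-2p$, since $\psi$ increases on $[2,\infty)$. If $pu_k<2$, then $a_k\geq-1\geq p^2u_k^2-2p$ once $p\geq3$. Dividing \eqref{eq:c} by $Kp^2$ therefore gives
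\begin{align*}
\frac1K\sum_ku_k^2-\frac2p\leq4Rd^3\left(1+\frac1{Kd}\right).
\end{align*}
By \eqref{eq:means}, the left-hand side tends to $1/12$, so $1/12\leq4c^3$. Thus, $48c^3\geq1$ in all three cases.

\emph{Upper bound in (i).} Let $\eps=cR^{-1/3}$ with $48c^3>1$. Set $m=\lfloor2\eps K\rfloor$ and $M=K-m-1$, so that $m\to\infty$ and $M/K\to1$. Consider the pitch $\omega=1+1/M$, with $\ell_k=k$ for $k\leq M/2$ and $\ell_k=k-1$ for $k>M/2$. Then,
\begin{align*}
v_k\triangleq\ell_k\omega-k=\begin{cases}k/M,&k\leq M/2,\\(k-M-1)/M,&k>M/2.\end{cases}
\end{align*}
Let $(w_k,\Delta_k)=(R,\eps\operatorname{sgn}v_k)$ for the $3m$ indices $k=j$ and $k=M+1\pm j$, where $j=1,\dots,m$. For large $K$, these indices are distinct and have $|v_k|=j/M$. Let $(w_k,\Delta_k)=(1,0)$ for all other $k$. As $\sum_kv_k^2=K/12+o(K)$,
\begin{align*}
Q(1)-C(\omega,\bl)=\sum_kw_kv_k(2\Delta_k-v_k)
\geq3R\sum_{j=1}^m\frac jM\left(2\eps-\frac jM\right)-\sum_kv_k^2
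=\left(4c^3-\frac1{12}+o(1)\right)K.
\end{align*}
Furthermore, $\sum_kkw_k\Delta_k=\frac32R\eps m(m+1)$ and $\sum_kk^2w_k\geq RmM^2$, so that
\begin{align*}
Q(1)-Q(\ws)=\frac{\left(\sum_kkw_k\Delta_k\right)^2}{\sum_kk^2w_k}=\mathcal O(R\eps^5K)=o(K).
\end{align*}
Hence, $C(\omega,\bl)<Q(\ws)$ for all large $K$, and $\tau(K,R)\leq\eps$.

\emph{Proof of (ii).} The lower bound follows from Prop.~\ref{prop:exact}. For the upper bound, use \eqref{eq:ext} with $\eps=c/K$ and $c>1/4$, so that $L\geq K+1$. Let $w_{K-1}=w_K=R$, and let all other powers be one. By \eqref{eq:two},
\begin{align*}
Q(\ws)\geq\frac{R(2K-1)^2\eps^2}{(K-1)^2+K^2}=\frac R{2K^2}\left(4c^2+o(1)\right).
\end{align*}
Now give the two highest lines the labels $K$ and $K+1$, and let $\omega$ minimize their joint cost. This $\omega$ lies between $\tw_{K-1}/K$ and $\tw_K/(K+1)$, so that $\omega\leq1$ and $(K+1)\omega\geq K-1$. Every other line is thus within $1/2$ of one of its first $K+1$ harmonics. By \eqref{eq:two},
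\begin{align*}
\min C\leq\frac{R\,(1-(2K+1)\eps)^2}{K^2+(K+1)^2}+\frac K4=\frac R{2K^2}\left((1-2c)^2+o(1)\right),
\end{align*}
where we used $K^3/R\to0$. As $(1-2c)^2<4c^2$, the spectrum is not regular for large $K$. \hfill$\square$

\begin{lemma}\label{lem:sum}
Let $f\geq0$ be continuous and even, with period one and total variation $V$ over a period. Let $p\geq1$ and $q$ be coprime, and suppose that $\xi=p\theta-q$ satisfies $p|\xi|\leq1$. Let $T=K|\xi|$ and $F(s)=\sum_{j=0}^{p-1}f((j+s)/p)$. Then $|F-p\int_0^1f|\leq V$, and
\begin{align*}
\left|\sum_{k=1}^Kf(k\theta)-\frac Kp\avg F\right|\leq(T+3)V+p\int_0^1f.
\end{align*}
\end{lemma}
\begin{proof}
For an interval $J$, let $W(J)$ be the sum of the variations over $J$ of the $p$ terms of $F$. Then $W$ is additive over adjacent intervals, and equals $V$ on intervals of length one. As $F$ has period one and mean $p\int_0^1f$, the first claim follows. As $F$ is even, $\frac Kp\avg F=\frac1p\int_0^KF(t\xi)\,dt$.

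We have $k\theta=(kq+k\xi)/p$, and $kq$ runs through all residues modulo $p$ on each block $mp<k\leq(m+1)p$. For every $t\in[mp,(m+1)p]$, the sum of $f(k\theta)$ over the block thus differs from $F(t\xi)$ by at most $W(J_m)\leq V$, where $J_m$ is the interval with endpoints $mp\xi$ and $(m+1)p\xi$. Averaging over $t$ and adding the complete blocks gives a total error of at most $(T+1)V$. The remaining parts of the sum and of the integral are contained in a single block, and so both lie in $[0,\,p\int_0^1f+2V]$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $D>0$, $T\geq0$, and let $H$ be as in \eqref{eq:GH}. If $D\geq1/2$ or $T\geq1/3$, then $\avg H\leq4D^3$.
\end{lemma}
\begin{proof}
First, let $D\geq1/2$. Write $H(s)=\chi(s)+\chi(-s)$, where $\chi(s)=\sum_{j\in\mathbb Z}(D^2-(j+s-D)^2)_+$. The non-zero terms of $\chi(s)$ have consecutive indices. If there are $n$ of them, then
\begin{align*}
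\chi(s)\leq nD^2-\frac{n(n^2-1)}{12}.
\end{align*}
For $n\leq1$, this is at most $D^2\leq2D^3$. For $n\geq2$, maximizing over $D$ gives $nD^2-2D^3\leq n^3/27\leq n(n^2-1)/12$, so that again $\chi(s)\leq2D^3$. Hence, $H\leq4D^3$ everywhere.

Next, let $D<1/2$ and $T\geq1/3$. By \eqref{eq:half}, $\int_0^TH\leq\frac43\lceil2T\rceil D^3$, and $\lceil2T\rceil\leq3T$ unless $1/2<T<2/3$. In that case, let $y=1-T$. As $y/D\geq2y$ and $z(2-z)\leq1$,
\begin{align*}
\int_0^yH\geq\int_0^yh_D\geq D^3\int_0^{2y}z(2-z)\,dz\geq D^3\left(\frac23-(1-2y)\right).
\end{align*}
By symmetry, $\int_0^TH=\frac83D^3-\int_0^yH\leq(1+2T)D^3\leq4TD^3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}
The assumption on $\dinf$ is an open condition on the amplitudes and frequencies. By \eqref{eq:clt}, it therefore holds also for the estimated spectrum, with probability tending to one. By Props.~\ref{prop:exact} and \ref{prop:order}, both spectra are then regular, and their pitches are given by \eqref{eq:closed}. Let $\hat w_k=\hat r_k^2$ and $b_k=\tw_k-k\ws$. As $\sum_kkw_kb_k=0$, on this event,
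\begin{align*}
(\hat\omega_0-\ws)\sum_kk^2\hat w_k=\sum_kk\hat w_k(\hat\omega_k-\tw_k)+\sum_kkb_k(\hat w_k-w_k).
\end{align*}
The sum on the left tends to $S$ in probability. By \eqref{eq:clt} and Slutsky's theorem, $N^{3/2}$ times the first sum on the right tends in distribution to $\mathcal N(0,6\tilde\sigma^2S)$. Likewise, $\sqrt N$ times the second tends to $\mathcal N(0,2\tilde\sigma^2\sum_kk^2w_kb_k^2)$. If all $b_k$ are zero, the second sum and the second term of $V_N$ vanish. Otherwise, the first sum and the first term of $V_N$ are asymptotically negligible. The claim follows in both cases. \hfill$\square$

\end{document}
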